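# How weak can a factor be under bounded cross-sectional dependence? Minimax estimation by constrained principal components

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate factor models commonly impose a bound $M$ on the average absolute row sum of the error covariance matrix. This bound allows error eigenvalues of order $\sqrt{NM}$, which can exceed those of the factors. This paper determines how well the factors can be estimated under that bound alone. The errors are Gaussian and independent over time, the loadings and error variances are bounded, and the number of factors is fixed. The minimax risk for the factor space is of order $\min\{1,NM/H^2\}$, where
$$H=\min_{\|a\|=1}\sum_i\min\{|\lambda_i'a|,\sqrt T(\lambda_i'a)^2\},$$
with no restriction on the relative sizes of $N$ and $T$. With one factor, this holds separately for every profile of loading magnitudes. The rate is attained by a constrained principal components estimator that uses neither $M$ nor the error covariance matrix. A polynomial-time version attains the same rate once $H\ge C\sqrt{NM}\log(NT)$. When $N\asymp T$ and $M$ is bounded, an evenly spread factor is estimable as soon as its eigenvalue diverges. Ordinary principal components can miss it entirely whenever that eigenvalue is $o(\sqrt N)$.

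## 1 Introduction

Since Bai and Ng [2002], weak cross-sectional dependence has usually been expressed by the condition
$$\frac1N\sum_{i=1}^N\sum_{j=1}^N|\Omega_{ij}|\le M,\tag{1.1}$$
where $\Omega$ is the error covariance matrix. Ouysse [2017] observes that the principal components (PC) estimator makes no use of (1.1), and proposes to impose it as a constraint. Her theory assumes strong factors and known signs of the $\Omega_{ij}$, and it gives a rate no faster than that of PC. Her largest simulated gains, however, occur in designs where PC recovers only a small part of the factor. This suggests a question that comes before efficiency: which factors does (1.1) make estimable, and how accurately?

The weak factor literature does not answer this question. Condition (1.1) is often identified with the eigenvalue bound of Chamberlain and Rothschild [1983], but the two differ. A group of about $\sqrt{NM}$ series with identical errors satisfies (1.1) and produces an eigenvalue of that order. Onatski [2012] and Bai and Ng [2023] exclude such groups by restricting the spectrum of the errors. Fan, Yan and Zheng [2024] require the smallest factor eigenvalue to dominate $\|\Omega\|$. Covariance-based methods require known structure or sparsity (Choi [2012]; Fan, Liao and Mincheva [2013]; Bai and Liao [2016]). Lyu and Yuan [2025] use temporal structure to separate weak factors from correlated noise. Minimax rates for singular subspaces are known for independent noise (Cai and Zhang [2018]).

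This paper answers the question for serially independent Gaussian errors, bounded loadings and a fixed number of factors. There are four results.

First, the minimax risk is of order $\min\{1,NM/H^2\}$. Uniformly consistent estimation is therefore possible if and only if $H^2/(NM)\to\infty$. The strength $H$ is not an eigenvalue. In long panels it is essentially the sum of the absolute loadings, and in short panels it is of the order of the sum of their squares. The lower bound holds even when $\Omega$ is known.

Second, PC is not rate optimal under (1.1), and neither is any estimator that sees the data only through $\mathbf X\mathbf X'$. Suppose that $N\asymp T$, that $M$ is bounded, and that a factor with eigenvalue $N^\alpha$ is spread evenly over the panel. All such estimators can fail for every $\alpha<1/2$, while the constrained estimator is consistent for every $\alpha>0$.

Third, the optimal rate is attainable in polynomial time, except possibly when $H$ is within a logarithmic factor of the threshold.

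Fourth, with one factor and a sufficiently long panel, the estimator attains the smallest possible worst-case variance, including its constant.

The closest method is the diversified projection of Fan and Liao [2022], who average the series with bounded weights. They assume that the weights are sufficiently correlated with the loadings. Here such weights are learned from the data, at the weakest strength at which this is possible. Sign weights go back to the centroid method of Thurstone [1931]. McCoy and Tropp [2011] study its semidefinite relaxation, and Guédon and Vershynin [2016] use bounded weights to avoid spectral conditions in community detection. Splitting a panel in time to remove noise bias appears in Yata and Aoshima [2010].

Some features of the threshold also have precedents. Chudik, Pesaran and Tosetti [2011] classify factors by the sum of absolute loadings. Freyaldenhoven [2022] finds a $\sqrt N$ boundary in a PC analysis of local factors. Farnè [2026] notes that a sparse residual covariance can imitate a factor with a large eigenvalue and yet fail to imitate a diffuse one, and studies the resulting detection problem. To my knowledge, the minimax risk under (1.1) has not been determined before.

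Section 2 sets out the model and the failure of PC. Section 3 defines the estimator and states the main theorems. Section 4 treats distributions and efficiency, Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

### Notation

$\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_1$ is the sum of the absolute entries of a vector. $P_A$ is the projection on the column space $\operatorname{col}(A)$, and $\sigma_{\min}(A)$ and $A^+$ are the smallest singular value and the Moore–Penrose inverse. Throughout, $K=NM$. The positive constants $c,C$ may change from line to line. They depend only on the number of factors $r$ and on the constant $\kappa$ in Assumption A1.

## 2 Preliminaries

The $T\times N$ data matrix is
$$\mathbf X=F\Lambda'+e,$$
where $F$ is $T\times r$ with rows $F_t'$, and $\Lambda$ is $N\times r$ with rows $\lambda_i'$. The number $r$ is fixed and known. To simplify notation let $T=3n$, with $n\ge r$. The dates are divided into three blocks of size $n$, indicated by superscripts $(1),(2),(3)$.

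**Assumption A1 (Factors).** *$F$ is nonrandom, and the singular values of each $F^{(k)}/\sqrt n$ lie in $[1/\kappa,\kappa]$, for a fixed $\kappa\ge2$.*

**Assumption A2 (Loadings).** *$\|\lambda_i\|\le1$ for all $i$.*

**Assumption A3 (Errors).** *The rows of $e$ are independent $N(0,\Omega)$, with $\Omega_{ii}\le1$, and (1.1) holds for some $M\in[2,N]$.*

Random factors independent of $e$ are covered by conditioning. The bound $M$ may vary with $N$ and $T$. Nothing else is assumed about the eigenvalues, sparsity or signs of $\Omega$.

The loss is
$$L(\hat F,F)=\|P_{\hat F}-P_F\|^2\in[0,1].$$
If $\hat F'\hat F/T=I_r$, the usual criterion $\min_A T^{-1}\sum_t\|\hat F_t-A'F_t\|^2$ lies between $L$ and $rL$. The strength of the loadings is
$$H=H_T(\Lambda)=\min_{\|a\|=1}\sum_{i=1}^Nh(\lambda_i'a),\qquad h(x)=\min\{|x|,\sqrt T x^2\}.\tag{2.1}$$
We assume $H>0$. The individual factors may have arbitrarily different strengths.

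The PC estimator and its singular value shrinkage variants are functions of $\mathbf X\mathbf X'$. The following result applies to all of them.

**Proposition 1.** *Let $r=1$ and $\lambda_i=\sqrt{\theta/N}$, and let the $F_t$ be independent standard normal variables. Suppose that $\theta\ge1$, $\theta=o(\sqrt{NM})$ and $T\to\infty$. There are matrices $\Omega\succeq I_N/2$ satisfying A3 under which every estimator that is a function of $\mathbf X\mathbf X'$ has $E\,L(\hat F,F)\to1$.*

See Appendix B.2.

## 3 The constrained estimator

Let $R_i=\sum_j|\Omega_{ij}|$. Diagonal dominance and (1.1) give
$$\Omega\preceq\operatorname{diag}(R_1,\dots,R_N),\qquad\sum_iR_i\le K.\tag{3.1}$$
Thus $w'\Omega w\le K$ for every $w\in[-1,1]^N$. A weighted sum with bounded weights can have variance much larger than $K$ only if it contains a factor. We therefore put the constraint on the weights.

Given a matrix $Y$ with $N$ columns and a compact set $\mathcal W\subset\mathbb R^N$, define successively
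$$\hat w_j\in\arg\max_{w\in\mathcal W}\operatorname{dist}\big(Yw,\operatorname{span}(Y\hat w_1,\dots,Y\hat w_{j-1})\big).\tag{3.2}$$
Write $D_j$ for the maximum, and $\mathrm{PC}(Y,\mathcal W)=(\hat w_1,\dots,\hat w_r)$. The unit sphere gives ordinary PC, and the cube gives the centroid method.

When $N$ is much larger than $T$, a search over the whole cube overfits. We restrict it to clipped loading estimates that can be formed from another block. Let $\psi(x)=\max\{-1,\min\{1,x\}\}$, applied entrywise, and set
$$\mathcal W_k=\text{closure of }\{\psi(\mathbf X^{(k)\prime}f):f\in\mathbb R^n\},\qquad k=1,2.$$
Compute $\hat W=\mathrm{PC}(\mathbf X^{(2)},\mathcal W_1)$ and $\tilde W=\mathrm{PC}(\mathbf X^{(1)},\mathcal W_2)$. The estimator is
$$\hat F^{(2)}=\mathbf X^{(2)}\hat W,\qquad\hat F^{(3)}=\mathbf X^{(3)}\hat W,\qquad\hat F^{(1)}=\mathbf X^{(1)}\tilde W(\mathbf X^{(3)}\tilde W)^+\mathbf X^{(3)}\hat W.\tag{3.3}$$
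The regression in the last expression puts the blocks in a common rotation. There is no tuning parameter.

**Theorem 1.** *Under A1–A3, the estimator (3.3) satisfies*
$$E\,L(\hat F,F)\le C\,\frac{NM}{H^2}.$$

See Appendix A.1. The proof uses (1.1) only through (3.1), so the theorem also holds when (1.1) is replaced by $\|\Omega\|\le M$.

The bound cannot be improved, even with knowledge of $\Omega$ and of the magnitude of every loading.

**Theorem 2.** *Let $\Lambda$ satisfy A2 and have at most one nonzero entry in each row, which is no restriction when $r=1$. There is a matrix $\Omega\succeq I_N/2$, with unit diagonal and nonnegative entries, that satisfies A3 and for which*
$$\inf_{\hat F}\ \sup_{F,\Lambda^*}E\,L(\hat F,F)\ge c\min\Big\{1,\frac{NM}{H_T(\Lambda)^2}\Big\}.$$
*The supremum is over all $F$ satisfying A1 and all $\Lambda^*$ obtained by changing signs of entries of $\Lambda$. Every such $\Lambda^*$ has the same strength as $\Lambda$.*

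See Appendix B.1. Matrices of the form in Theorem 2 attain every strength in $(0,\lfloor N/r\rfloor]$. The two theorems therefore give the following.

**Corollary 1.** *For every fixed $r$ and $0<H\le\lfloor N/r\rfloor$, the minimax risk over all models satisfying A1–A3 and $H_T(\Lambda)\ge H$ is of order $\min\{1,NM/H^2\}$. Along any sequence of $(N,T,M,H)$, including sequences with $T$ fixed, a uniformly consistent estimator exists if and only if $H^2/(NM)\to\infty$.*

### 3.1 Computation

Problem (3.2) is not convex. It is enough, however, to search a subset of $\mathcal W_k$ of polynomial size, which can be constructed by convex programming and local ascent.

**Theorem 3.** *For fixed $r$ there is a randomized estimator, using neither $M$ nor $\Omega$, with the following properties under A1–A3. Its expected number of arithmetic operations is polynomial in $N$ and $T$. If $H\ge C_*\sqrt{NM}\log(NT)$, where $C_*$ depends only on $r$ and $\kappa$, then*
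$$E\,L(\hat F,F)\le C\,\frac{NM}{H^2}.$$

See Appendix C for the algorithm and the proof. The logarithm enters the condition only. The risk bound is that of Theorem 1.

When $N=O(T)$, a simpler estimator suffices, and both normality and serial independence can be dropped.

**Proposition 2.** *Assume A1 and A2. Suppose that $E\exp(u\,f'ew)\le\exp(u^2K/2)$ for all real $u$, all unit $f\in\mathbb R^T$ and all $w\in\{-1,1\}^N$. Apply (3.2) to $\mathbf X$ and $\{-1,1\}^N$, attaining at least half the maximum at each step, and let $\hat F=\mathbf X\hat W$. Then*
$$E\,L(\hat F,F)\le C\Big(1+\frac NT\Big)\frac{NM}{H_1^2},\qquad H_1=\min_{\|a\|=1}\|\Lambda a\|_1\ge H.$$

See Appendix A.2. The error condition holds, for example, for stationary Gaussian errors with $\sum_{s}\sum_{i,j}|\operatorname{Cov}(e_{it},e_{j,t+s})|\le NM$. Each step maximizes a positive semidefinite quadratic form over sign vectors. Repeating the randomized $2/\pi$-approximation of Nesterov [1998] reaches the required accuracy in polynomial time, with exponentially small failure probability.

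### 3.2 The number of factors

If $M$ is known, the maxima in (3.2) also determine $r$.

**Corollary 2.** *Assume A1–A3, and let $\zeta\to\infty$ with $\zeta\sqrt{NM}/H\to0$. Apply (3.2) to $\mathbf X^{(2)}$ and $\mathcal W_1$, and set $\hat r=\min\{j\ge0:D_{j+1}\le\zeta\sqrt{nNM}\}$. Then $P(\hat r=r)\to1$.*

See Appendix A.2.

## 4 Distribution and efficiency

Let $\hat Z=\Lambda'\hat W$. This is the rotation matrix of the estimator (3.3). The blocks can be chosen so that a date of interest lies in the third one.

**Theorem 4.** *Assume A1–A3, and let $t$ belong to the third block.*

*(i) Conditionally on the first two blocks,*
$$\hat F_t-\hat Z'F_t\sim N(0,\hat W'\Omega\hat W),$$
*and every diagonal entry of $\hat W'\Omega\hat W$ is at most $NM$. With probability at least $1-CNM/H^2$, we have $\sigma_{\min}(\hat Z)\ge cH$.*

*(ii) Let $r=1$, with loading vector $\lambda$, and suppose that $\|\lambda\|_1/(\sqrt{NM}+N/\sqrt T)\to\infty$. The conditional variance of $\hat F_t/\hat Z$ is at most $(1+o_p(1))NM/\|\lambda\|_1^2$. Conversely, for some $\Omega$ satisfying A3, every estimator has maximum mean squared error at least $(1-o(1))NM/\|\lambda\|_1^2$ as $F_t$ ranges over a fixed interval. This remains true if $\lambda$ and $\Omega$ are known.*

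See Appendix A.3. By (i), the interval $\hat F_{tj}\pm1.96\sqrt{NM}$ covers $(\hat Z'F_t)_j$ with probability at least $0.95$ in finite samples.

### Comparison with PC weights

PC aims at the weights $w=\lambda$, for which the variance is $\lambda'\Omega\lambda/\|\lambda\|^4$ (Bai [2003]). These weights are not minimax even for a strong factor. Let $\lambda_i=i/N$ and fix $M$. If the last $\lfloor\sqrt{NM}\rfloor$ series share one standard normal error and the others have none, this variance is asymptotically $9M/N$. The bound in Theorem 4 is $4M/N$ for every admissible $\Omega$.

## 5 Examples

The table evaluates Theorems 1 and 2 for one factor. Each risk is truncated at one.

| Design | Order of the minimax risk | Consistency is possible if and only if |
|---|---|---|
| $\lvert\lambda_i\rvert=\sqrt{\theta/N}$ for all $i$ | $M/\theta+NM/(T\theta^2)$ | $\theta\gg M+\sqrt{NM/T}$ |
| $k$ loadings equal to $\pm1$, the rest zero | $NM/k^2$ | $k\gg\sqrt{NM}$ |
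| Any loadings, $T$ fixed | $NM/\lVert\lambda\rVert^4$ | $\lVert\lambda\rVert^2\gg\sqrt{NM}$ |

Take $N\asymp T$ and $M$ bounded. An evenly spread factor with eigenvalue $N^{0.1}$ is estimable. A factor with unit loadings on $N^{0.4}$ series is not, although its eigenvalue is far larger.

In the first design, the matrix constructed for Theorem 2 has blocks of size at most $\lceil M/4\rceil$, so it also satisfies $\|\Omega\|\le M$. For evenly spread factors, the minimax rate under (1.1) is therefore the same as under the Chamberlain–Rothschild bound. The large error eigenvalues that defeat PC do not change the optimal rate.

## 6 Conclusion

The bound (1.1) contains information that PC discards, and using it enlarges the set of factors that can be estimated. For serially independent Gaussian errors, the ratio $NM/H^2$ determines both the consistency boundary and the optimal rate.

Three extensions are not established here. The polynomial-time guarantee leaves a factor $\log(NT)$ above the threshold in wide panels. Optimality under non-Gaussian or serially dependent errors is shown only for sub-Gaussian errors with $N=O(T)$. With several factors, the lower bound for an individual loading profile is proved only when each series loads on at most one factor, although Corollary 1 has no such restriction.

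## Appendix A: Upper bounds

By (3.1), $\|\Omega^{1/2}z\|_1\le\sqrt K\|z\|$ for all $z$. Let $g\sim N(0,\Omega)$ and let $\phi_1,\dots,\phi_N$ be $B$-Lipschitz. Then $S=\sum_i\phi_i(g_i)$ is a $B\sqrt K$-Lipschitz function of a standard normal vector. The Gaussian Poincaré and concentration inequalities give
$$\operatorname{Var}S\le B^2K,\qquad P\big(|S-ES|>uB\sqrt K\big)\le2e^{-u^2/2}.\tag{A.1}$$

### A.1 Proof of Theorem 1

The first lemma is deterministic. It uses the pivoting argument for QR decompositions (Businger and Golub [1965]).

**Lemma 1.** *Let $Y=G\Lambda'+U$, where $G$ is $n\times r$ with singular values in $[\sqrt n/\kappa,\kappa\sqrt n]$. Let $\mathcal W$ be bounded, with*
$$\sup_{w\in\mathcal W}\|Uw\|\le\sqrt n\,\eta,\qquad\inf_{\|a\|=1}\sup_{w\in\mathcal W}|a'\Lambda'w|\ge s.$$
*If each step of (3.2) attains at least half the supremum, then*
$$D_r\ge\sqrt n(s/\kappa-\eta),\qquad D_{r+1}\le C\sqrt n\,\eta,\qquad\sigma_{\min}(\Lambda'\hat W)\ge cs-C\eta.$$

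*Proof.* Some unit vector $u\in\operatorname{col}(G)$ is orthogonal to $Y\hat w_1,\dots,Y\hat w_{r-1}$. Since $\|G'u\|\ge\sqrt n/\kappa$, we have $D_r\ge\sup_w|u'Yw|\ge\sqrt n(s/\kappa-\eta)$.

Let $k\le r+1$ with $D_k>0$, and let $d_j\ge D_j/2$ be the distance attained at step $j$. Gram–Schmidt gives
$$Y(\hat w_1,\dots,\hat w_k)=Q\operatorname{diag}(d_1,\dots,d_k)A,$$
where $Q$ has orthonormal columns and $A$ is unit upper triangular with $|A_{jl}|\le D_j/d_j\le2$. Hence $\|A^{-1}\|\le C$. The $D_j$ are nonincreasing, so
$$\sigma_{\min}\big(Y(\hat w_1,\dots,\hat w_k)\big)\ge cD_k.$$
For $k=r+1$, the signal part has rank at most $r$ and the noise part has norm at most $\sqrt{(r+1)n}\,\eta$. This proves the second claim. For $k=r$, we obtain $\kappa\sqrt n\,\sigma_{\min}(\Lambda'\hat W)\ge cD_r-\sqrt{rn}\,\eta$, which also holds trivially when $D_r=0$. This proves the third. ∎

The next lemma shows that the restricted weights cannot fit the noise of an independent block.

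**Lemma 2.** *For $l\ne k$, $E\sup_{w\in\mathcal W_k}\|e^{(l)}w\|^2\le CKn$.*

*Proof.* Condition on block $k$. Increase the $R_i$ in (3.1), if necessary, so that they sum to $K$.

The functions $i\mapsto(\mathbf X^{(k)\prime}f)_i$ form a vector space of dimension at most $n$. Their compositions with the nondecreasing map $\psi$ have pseudo-dimension at most $n$ (Anthony and Bartlett [1999, Chapter 11]). Haussler [1995] shows that a $[-1,1]$-valued class of pseudo-dimension at most $n$ has $L_1$ covering numbers at most $(C/\delta)^n$, for $0<\delta\le1$ and any probability measure. Use the measure with masses $R_i/K$. Since
$$\|\Omega^{1/2}(w-\bar w)\|^2\le2\sum_iR_i|w_i-\bar w_i|,$$
the set $\Omega^{1/2}\mathcal W_k$ is covered by $(C/\delta)^{2n}$ balls of radius $\delta\sqrt K$. Its radius is at most $\sqrt K$. Dudley's inequality bounds its Gaussian width by $C\sqrt{Kn}$.

Write $e^{(l)}=\Gamma\Omega^{1/2}$, with $\Gamma$ standard normal. Chevet's inequality (Vershynin [2018, Section 8.7]) bounds $E\sup_{x\in\mathcal A}\|\Gamma x\|$ by a constant times $\sqrt n\,\mathrm{radius}(\mathcal A)+\mathrm{width}(\mathcal A)$. Here this is at most $C\sqrt{Kn}$. The supremum is $\sqrt K$-Lipschitz in $\Gamma$, so its variance is at most $K$. ∎

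The restricted weights are nevertheless rich enough to capture every factor.

**Lemma 3.** *With probability at least $1-CK/H^2$,*
$$\inf_{\|a\|=1}\sup_{w\in\mathcal W_k}|a'\Lambda'w|\ge cH.\tag{A.2}$$

*Proof.* Put $G=F^{(k)}$. For a unit vector $a$, let $f(a)$ be the unit vector in the direction of $G(G'G)^{-1}a$. Then $G'f(a)=\beta a$ with $\beta\ge\sqrt n/\kappa$. Define
$$w(a)=\psi(\mathbf X^{(k)\prime}f(a))=\psi(\beta\Lambda a+g),\qquad g\sim N(0,\Omega).$$

Let $\xi$ be standard normal and $\sigma\le1$. The function $x\mapsto E\psi(x+\sigma\xi)$ is odd and nondecreasing. On $[-1/2,1/2]$ its derivative is at least $P(|\xi|<1/2)$. Thus $xE\psi(x+\sigma\xi)\ge c\min\{x^2,|x|\}$, and
$$a'\Lambda'Ew(a)\ge c\sum_i\min\{\beta(\lambda_i'a)^2,|\lambda_i'a|\}\ge cH.$$

Apply Lemma 1 with $U=0$ to the nonrandom set $\{Ew(a):\|a\|=1\}$. It gives nonrandom $a_1,\dots,a_r$ such that $Z=\Lambda'(w(a_1),\dots,w(a_r))$ has $\sigma_{\min}(EZ)\ge cH$. By A2 and (A.1), each entry of $Z$ has variance at most $K$. Chebyshev's inequality gives $\sigma_{\min}(Z)\ge cH/2$ with the stated probability. On this event, $\max_j|a'\Lambda'w(a_j)|\ge cH/(2\sqrt r)$ for every unit $a$. ∎

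*Proof of Theorem 1.* Let
$$\eta=n^{-1/2}\max_{k\in\{1,2\}}\ \max_{l\ne k}\ \sup_{w\in\mathcal W_k}\|e^{(l)}w\|.$$
By Lemma 2, $E\eta^2\le CK$. Fix a small constant $c_0$. With probability at least $1-CK/H^2$, (A.2) holds for $k=1,2$ and $\eta\le c_0H$. Work on this event.

By Lemma 1, both $\hat Z=\Lambda'\hat W$ and $\tilde Z=\Lambda'\tilde W$ have smallest singular value at least $cH$. Therefore
$$\mathbf X^{(l)}\hat W\hat Z^{-1}=F^{(l)}+\Delta_l\quad(l=2,3),\qquad\mathbf X^{(l)}\tilde W\tilde Z^{-1}=F^{(l)}+\tilde\Delta_l\quad(l=1,3),$$
where all four remainders have norm at most $C\sqrt n\,\eta/H$. For small $c_0$, the matrix $F^{(3)}+\tilde\Delta_3$ has smallest singular value at least $c\sqrt n$, and
$$\hat F^{(1)}\hat Z^{-1}=(F^{(1)}+\tilde\Delta_1)\big[I_r+(F^{(3)}+\tilde\Delta_3)^+(\Delta_3-\tilde\Delta_3)\big].$$
It follows that $\|\hat F\hat Z^{-1}-F\|\le C\sqrt n\,\eta/H$. By A1, $L(\hat F,F)\le C\eta^2/H^2$. Off the event, $L\le1$. Taking expectations proves the theorem. ∎

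### A.2 Proofs of Proposition 2 and Corollary 2

For Proposition 2, let $\eta=T^{-1/2}\max_{w\in\{-1,1\}^N}\|ew\|$. A union bound over the sign vectors and a $1/2$-net of the unit sphere of $\mathbb R^T$ gives $E\eta^2\le CK(N+T)/T$. Apply Lemma 1 to the whole panel, with $s=H_1$. If $\eta\le c_0H_1$, then $\|\hat F(\Lambda'\hat W)^{-1}-F\|\le C\sqrt T\eta/H_1$, so $L\le C\eta^2/H_1^2$. Otherwise the same bound follows from $L\le1$. ∎

For Corollary 2, Lemmas 1–3 give $D_{r+1}=O_p(\sqrt{nK})$. They also give $D_1\ge\dots\ge D_r\ge c\sqrt nH$ with probability tending to one. ∎

### A.3 Proof of Theorem 4

We have $\hat F_t-\hat Z'F_t=\hat W'e_t$, and $\hat W$ depends only on the first two blocks. Part (i) follows from (3.1) and the proof of Theorem 1.

For (ii), let $w^*=\operatorname{sign}(\mathbf X^{(1)\prime}F^{(1)})\in\mathcal W_1$ and $\beta=\|F^{(1)}\|$. With $\xi$ standard normal,
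$$E(\|\lambda\|_1-\lambda'w^*)\le2\sum_i|\lambda_i|P(|\xi|\ge\beta|\lambda_i|)\le CN/\sqrt T.$$
The inequality $\|\mathbf X^{(2)}\hat w_1\|\ge\|\mathbf X^{(2)}w^*\|$ yields
$$\|\lambda\|_1\ge|\hat Z|\ge|\lambda'w^*|-2\kappa\eta=\|\lambda\|_1-O_p(N/\sqrt T+\sqrt K).$$
Together with (i), this gives the variance bound.

For the converse take $\Omega=K\lambda\lambda'/\|\lambda\|_1^2$, which eventually satisfies A3. The data at date $t$ are then equivalent to one observation from $N(F_t,K/\|\lambda\|_1^2)$. With the other factor values held fixed, the remaining dates are uninformative. The minimax risk for a normal mean in a fixed interval is asymptotic to the variance as the variance tends to zero. ∎

## Appendix B: Lower bounds

### B.1 Proof of Theorem 2

For $|u|\le1$ we have $h(ux)\ge u^2h(x)$. The columns of $\Lambda$ have disjoint supports, so $H=\min_k\sum_ih(\lambda_{ik})$. This quantity does not depend on signs. Suppose that the first column attains the minimum. The other factors and their loadings will be held fixed, so their contribution can be subtracted from the data.

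Order the nonzero magnitudes in the first column as $\ell_1\ge\ell_2\ge\cdots$. Give all remaining series independent standard normal errors. Put $K_0=\min\{K/4,H^2\}$.

*Step 1: clusters.* Divide the ordered series into consecutive clusters $\mathcal C_1,\mathcal C_2,\dots$. If cluster $j$ starts at index $i(j)$, put
$$p_j=h(\ell_{i(j)}),\qquad x_j=K_0p_j/H,$$
and give the cluster $\lceil x_j\rceil$ members. The last cluster may be shorter. For any cluster other than the last,
$$p_{j+1}^2\le p_jp_{j+1}\le\frac H{K_0}|\mathcal C_j|\,p_{j+1}\le\frac H{K_0}\sum_{i\in\mathcal C_j}h(\ell_i).$$
Since also $p_1^2\le1\le H^2/K_0$, we obtain
$$\sum_jp_j^2\le2H^2/K_0.\tag{B.1}$$

*Step 2: errors.* For $i\in\mathcal C_j$ let
$$e_{it}=\frac{\ell_i}{\sqrt2\,\ell_{i(j)}}\,g_{jt}+u_{it}.$$
All the $g_{jt}$ and $u_{it}$ are independent centered normal variables. The $g_{jt}$ have variance one, and the variance of $u_{it}$ is chosen so that $e_{it}$ has variance one. Then $\Omega\succeq I_N/2$. Using $\lceil x\rceil(\lceil x\rceil-1)\le2x^2$ and (B.1),
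$$\sum_{i,l}|\Omega_{il}|\le N+\sum_jx_j^2\le N+2K_0\le K.$$
Thus A3 holds.

*Step 3: information.* Give all loadings in cluster $j$ a common random sign $s_j$, uniform and independent across clusters. Let $f\in\mathbb R^T$ be the path of the first factor. The data can be generated, by a randomization that does not involve $f$, from the independent vectors
$$y_j=\sqrt2\,s_j\ell_{i(j)}f+g_j.$$

Let $Q_\mu=\frac12N(\mu,I_T)+\frac12N(-\mu,I_T)$. Convexity gives $\mathrm{KL}(Q_\mu\|Q_\nu)\le\|\mu-\nu\|^2/2$. Near zero there is a better bound, familiar from symmetric mixtures (see Wu and Zhou [2021]). Suppose that $\|\mu\|,\|\nu\|\le\varrho\le1$. The density of $Q_\nu$ with respect to $Q_0$ is $q_\nu(y)=e^{-\|\nu\|^2/2}\cosh(\nu'y)\ge e^{-1/2}$, and $\int q_\mu q_\nu\,dQ_0=\cosh(\mu'\nu)$. Bounding KL by the chi-square divergence,
$$\mathrm{KL}(Q_\mu\|Q_\nu)\le e^{1/2}\sum_{k\ge1}\frac{\|\mu^{\otimes2k}-\nu^{\otimes2k}\|^2}{(2k)!}\le C\varrho^2\|\mu-\nu\|^2.$$
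The last step uses $\|\mu^{\otimes2k}-\nu^{\otimes2k}\|\le2k\varrho^{2k-1}\|\mu-\nu\|$.

Now $\ell^2\min\{1,T\ell^2\}=h(\ell)^2$. For paths $f,\bar f$ of norm at most $2\sqrt T$, the laws of the data, averaged over the signs, therefore satisfy
$$\mathrm{KL}\le C\sum_jp_j^2\,\|f-\bar f\|^2\le C\frac{H^2}{K_0}\|f-\bar f\|^2.\tag{B.2}$$

*Step 4: testing.* Choose $F^\circ$ with $F^{\circ(k)\prime}F^{\circ(k)}=nI_r$ for each block. By a volume argument, the unit ball of $\operatorname{col}(F^\circ)^\perp$ contains a $1/8$-separated set of at least $8^{T-r}\ge8^{2n}$ points. For each such point $v$, form $F_v$ by adding $\delta\sqrt Tv$ to the first column of $F^\circ$, where $\delta\le1/4$. Every $F_v$ satisfies A1, and for $v\ne\bar v$,
$$\|P_{F_v}-P_{F_{\bar v}}\|\ge\frac{\delta\|v-\bar v\|}{1+\delta^2}\ge\frac\delta9.$$

Take $\delta^2=c_1K_0/H^2$. By (B.2), all pairwise divergences are at most $Cc_1T$. For small $c_1$, Fano's inequality shows that any rule for identifying $v$ has average error probability at least $1/2$. An estimator with $\|P_{\hat F}-P_{F_v}\|<\delta/18$ identifies $v$. Its maximum risk is therefore at least $\delta^2/648\ge c\min\{1,K/H^2\}$. ∎

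### B.2 Proof of Proposition 1

Put $k=2\lceil\theta\rceil\le4\theta$ and $J=\lfloor\min\{K/(8\theta^2),N/(4\theta)\}\rfloor$. Since $M\le N$, we have $J\to\infty$. Choose vectors $v_1,\dots,v_J$ with disjoint supports of size $k$. Their nonzero entries are $\pm\sqrt{\theta/k}$, half of each sign. Let
$$\Omega=I_N/2+\sum_{j=1}^Jv_jv_j'.$$
Then $\Omega_{ii}\le1$ and $\sum_{i,l}|\Omega_{il}|\le N/2+4J\theta^2\le K$.

Set $v_0=\lambda$ and $g_0=F$. Then $\mathbf X=\sum_{j=0}^Jg_jv_j'+\Gamma/\sqrt2$, where the $g_j$ and $\Gamma$ are independent and standard normal. The $v_j$ are orthogonal and have equal length. Any permutation of them is therefore induced by an orthogonal map of $\mathbb R^N$, and such a map leaves $\mathbf X\mathbf X'$ unchanged. Hence the law of $(g_j,\mathbf X\mathbf X')$ does not depend on $j$.

Let $\bar g_j=g_j/\|g_j\|$, and let $\hat f$ be the normalized estimate. Bounding the operator norm by the Frobenius norm,
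$$1-EL=E(\hat f'\bar g_0)^2\le\frac{E\|\sum_j\bar g_j\bar g_j'\|}{J+1}\le\Big(\frac1{J+1}+\frac1T\Big)^{1/2}\to0.\qquad∎$$

## Appendix C: Proof of Theorem 3

Fix $k\in\{1,2\}$ and write $Y=\mathbf X^{(k)}=G\Lambda'+U$, with columns $Y_i$ and $U_i$. We construct a subset of $\mathcal W_k$ of polynomial size that satisfies (A.2) with probability at least $1-C/N$.

This suffices. On such subsets (3.2) can be solved by enumeration, and the variable $\eta$ of Appendix A.1 still bounds the noise. Moreover $1/N\le K/H^2$, because $H\le N$. The proof of Theorem 1 then applies unchanged.

The construction limits the influence of individual series, as in robust PCA (Jambulapati, Li and Tian [2020]). Its ascent step is the generalized power method of Journée et al. [2010].

### C.1 The algorithm

Let $b=16\sqrt{\log(NT)}$, and define
$$\rho_b(x)=x^2-(|x|-b)_+^2,\qquad\rho=\rho_b+100(\rho_b-\rho_{b/2}).$$
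The functions $\rho_b$ and $\rho$ are even and convex, and both equal $x^2$ on $[-b/2,b/2]$. Their derivatives are $C$-Lipschitz and bounded by $Cb$. We also have
$$\rho_b\le\rho\le101\rho_b,\qquad\rho_b(x+y)\le2\rho_b(x)+2\rho_b(y).$$
Write $\dot\rho$ for the derivative of $\rho$, and put $J(f)=\sum_i\rho(Y_i'f)$.

Start with $V_0=\{0\}$. For $j=1,\dots,r$, let $Q$ be the projection on $V_{j-1}^\perp$ and do the following.

1. Maximize $\Phi(A)=\sum_i\rho_b(\sqrt{Y_i'AY_i})$, to additive accuracy one, over matrices $A\succeq0$ with $\operatorname{tr}A=1$ and $A=QAQ$.
2. Write $A=\sum_la_lu_lu_l'$ in its eigenbasis. Draw $NT$ unit vectors $f=\sum_ls_l\sqrt{a_l}\,u_l$ with independent uniform signs $s_l$. Keep the one with the largest $J(f)$.
3. Put $d=QY\dot\rho(Y'f)$. While $\|(I-ff')d\|>1$, replace $f$ by $d/\|d\|$ and recompute $d$. Call the result $f_j$, and set $V_j=\operatorname{span}(f_1,\dots,f_j)$.

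Finally, list the vectors $\operatorname{sign}(Y'f)$ on the full-dimensional cells into which the hyperplanes $Y_i'f=0$ divide $V_r$. A coordinate that vanishes on all of $V_r$ receives weight zero. There are at most $CN^r$ such vectors, and they can be enumerated in polynomial time. They belong to $\mathcal W_k$, since $\psi(uY'f)\to\operatorname{sign}(Y'f)$ as $u\to\infty$.

The function $y\mapsto\rho_b(\sqrt y)$ is concave and $1$-Lipschitz, so Step 1 is a convex program. In Step 3, convexity shows that each update increases $J$ by at least $\|d\|-f'd\ge1/(2\|d\|)$. Both $J$ and $\|d\|$ are at most $C\operatorname{tr}(YY')$. The total cost is thus polynomial in $N$, $T$ and $\operatorname{tr}(YY')$, and its expectation is polynomial in $N$ and $T$.

### C.2 Two lemmas

A rounding guarantee with a multiplicative loss would not suffice, because the noise contributes about $\operatorname{tr}\Omega$ to the objective and this can far exceed the signal. The added term in $\rho$ removes that loss.

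**Lemma 4.** *Let $S=\sum_ls_lx_l$, with independent uniform signs $s_l$, and let $\sigma^2=\sum_lx_l^2$. Then $E\rho(S)\ge\rho_b(\sigma)$.*

*Proof.* The function $\Delta=\rho_b-\rho_{b/2}$ is nonnegative, and $\Delta(x)\ge b|x|/4$ for $|x|\ge b$.

Suppose that $\sigma\ge2b$. Since $ES^4\le3\sigma^4$, the Paley–Zygmund inequality gives $P(|S|\ge\sigma/2)\ge3/16$. Hence $100E\Delta(S)\ge300b\sigma/128\ge2b\sigma\ge\rho_b(\sigma)$.

Suppose that $\sigma<2b$. Stop the partial sums at the first index $l$ at which their absolute value exceeds $b$. If there is no such index, then $(|S|-b)_+=0$. Otherwise
$$(|S|-b)_+\le|x_l|+\Big|\sum_{m>l}s_mx_m\Big|,$$
and the right side has conditional second moment at most $2\sigma^2$. By Lévy's inequality, the probability of stopping is at most $2P(|S|>b)$. Thus
$$E(|S|-b)_+^2\le16b^2P(|S|>b)\le64E\Delta(S).$$
It follows that $E\rho(S)\ge\sigma^2\ge\rho_b(\sigma)$. ∎

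Put $\alpha_i(v)=\lambda_i'G'v$, $m(v)=\sum_i\rho_b(\alpha_i(v))$ and $\tau=\operatorname{tr}\Omega$. Let $\varepsilon=C_2\sqrt{Kn}\log(NT)$ for a sufficiently large constant $C_2$.

**Lemma 5.** *With probability at least $1-C/N$, the following hold for all unit vectors $f$.*

*(a) For $\phi\in\{\rho_b,\rho\}$ and all $\|v\|\le2$,*
$$\tau+cm(v)-\varepsilon\le\sum_i\phi(\alpha_i(v)+U_i'f)\le\tau+Cm(v)+\varepsilon.$$

*(b) $\|(I-ff')U\dot\rho(Y'f)\|\le\varepsilon$.*

*(c) $\|Y'f\|_1-\|U'f\|_1\ge c\sum_i\min\{\alpha_i(f)^2,|\alpha_i(f)|\}-\varepsilon$.*

*Proof.* We first bound the expectations. Let $\xi$ be standard normal and $\sigma\le1$. If $|x|\le b/4$, then $\phi(x+\sigma\xi)=(x+\sigma\xi)^2$ unless $|\xi|>b/4$. By the choice of $b$,
$$E\phi(x+\sigma\xi)=x^2+\sigma^2+O(1/N).$$
If $|x|>b/4$, then $\rho_b(x)\ge2$. Jensen's inequality and the bounds in C.1 give
$$\sigma^2+\rho_b(x)/2\le E\phi(x+\sigma\xi)\le C\rho_b(x).$$
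Summing over $i$ proves (a) in expectation, with an $O(1)$ remainder.

For (c), the derivative of $E|x+\sigma\xi|$ at $x>0$ is $P(|\sigma\xi|<x)\ge c\min\{x,1\}$. Thus $E|x+\sigma\xi|-E|\sigma\xi|\ge c\min\{x^2,|x|\}$.

For fixed $(v,f)$, (A.1) gives Gaussian tails with scale $Cb\sqrt K$ for the deviations in (a) and (c). For (b), fix a unit vector $v\perp f$. By A3, $U'v\sim N(0,\Omega)$ is independent of $Y'f$. Conditionally on $Y'f$, the variable $v'U\dot\rho(Y'f)$ is therefore centered normal with variance at most $Cb^2K$.

On the event that all entries of $U$ are at most $NT$ in absolute value, these functions of $(v,f)$ and their expectations are $C(NT)^5$-Lipschitz. Their index sets have $(NT)^{-5}$-nets with at most $(NT)^{Cn}$ points. A union bound at deviation $Cb\sqrt{Kn\log(NT)}$ completes the proof. ∎

### C.3 Completion of the proof

Work on the event of Lemma 5. Let $\mu_j$ be the maximum of $m(f)$ over unit vectors $f\perp V_{j-1}$. Some unit vector in $\operatorname{col}(G)$ is orthogonal to $V_{r-1}$, and $\rho_b(x)\ge\min\{x^2,|x|\}$. Hence
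$$\mu_1\ge\dots\ge\mu_r\ge c\sqrt nH.$$
Taking $C_*$ large makes $\varepsilon/\mu_r$ as small as required below.

*Each round finds signal.* By Lemma 4 and Lemma 5(a) with $\phi=\rho_b$, the expectation over one draw in Step 2 satisfies
$$E_sJ(f)\ge\Phi(A)\ge\tau+c\mu_j-\varepsilon-1.$$
By Lemma 5(a) with $\phi=\rho$, every draw satisfies $J(f)\le\tau+C\mu_j$. Each draw therefore has probability at least $c$ of satisfying $J(f)\ge\tau+c\mu_j$, for smaller constants $c$. Step 3 can only increase $J$. Except with probability $r(1-c)^{NT}\le C/N$,
$$J(f_j)\ge\tau+c\mu_j\qquad(j=1,\dots,r).\tag{C.1}$$

*The rounds recover the factor space.* Define $y_j=G\Lambda'\dot\rho(Y'f_j)\in\operatorname{col}(G)$. The stopping rule and Lemma 5(b) give
$$\operatorname{dist}(y_j,V_j)\le1+\varepsilon.\tag{C.2}$$
The function $J_j(v)=\sum_i\rho(\alpha_i(v)+U_i'f_j)$ is convex. At $v=f_j$ it has value $J(f_j)$ and gradient $y_j$. By convexity, (C.1) and Lemma 5(a),
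$$f_j'y_j\ge J_j(f_j)-J_j(0)\ge c\mu_j.$$
For $l\le j$ we have $m(f_j\pm f_l)\le4\mu_l$, and so
$$\pm f_l'y_j\le J_j(f_j\pm f_l)-J_j(f_j)\le C\mu_l.$$

Let $B$ be the upper triangular matrix with $B_{lj}=f_l'y_j$ for $l\le j$. After row $l$ is divided by $\mu_l$, all entries are bounded and the diagonal entries are at least $c$. Thus $\|B^{-1}\|\le C/\mu_r$. By (C.2),
$$\big\|(f_1,\dots,f_r)-(y_1,\dots,y_r)B^{-1}\big\|\le C\varepsilon/\mu_r\le1/2.$$
Every unit vector $f\in V_r$ is therefore within distance $1/2$ of $\operatorname{col}(G)$, and satisfies $\|G'f\|\ge c\sqrt n$.

*The listed weights satisfy (A.2).* The map $G'$ sends $V_r$ onto $\mathbb R^r$. Given a unit vector $a$, choose a unit $f\in V_r$ with $G'f=\beta a$ and $\beta\ge c\sqrt n$. Let $w$ be the listed vector of a cell whose closure contains $f$. Then $w'Y'f=\|Y'f\|_1$, and Lemma 5(c) gives
$$\beta\,a'\Lambda'w=w'Y'f-w'U'f\ge\|Y'f\|_1-\|U'f\|_1\ge c\beta H-\varepsilon.$$
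For large $C_*$ this implies $a'\Lambda'w\ge cH$, which is (A.2). ∎
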